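\documentclass[12pt,letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{deff}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\newcommand{\U}{\mathcal{U}}
\newcommand{\Hal}{\mathcal{H}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\KA}{K^{A}}
\newcommand{\SK}{\widetilde{K}}
\newcommand{\SKA}{\widetilde{K}^{A}}
\newcommand{\lag}{\mathrm{Lag}}
\newcommand{\reach}{\mathrm{Reach}}
\newcommand{\given}{\,|\,}
\newcommand{\eun}{\asymp}
\newcommand{\lun}{\curlyeqprec}
\newcommand{\gun}{\curlyeqsucc}
\newcommand{\deq}{\stackrel{\mathrm{df}}{=}}
\newcommand{\disand}{\qquad\text{and}\qquad}
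\newcommand{\nit}[1]{\medskip\noindent\textit{#1}\par\nopagebreak\noindent}

\title{The Final Lag between Halting Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence of the halting probability $\Omega$ can serve as a clock, and so can that of $\Omega^z$, the halting probability given a string $z$.
In this article, the limiting lag between the two clocks is determined up to an additive constant independent of $z$, for any prefix machine that is universal by adjunction.
It equals $\SK(z)-\SK'(z)$, where $\SK$ is a variant of prefix complexity defined by a fixed point and $\SK'$ is the same variant with a halting oracle.
The proof shows that the limiting probability for a slow program to print $x$ is $2^{-\SK'(x)}$, within a constant factor.
The logarithm of this probability obeys the chain rule with constant error and with no shortest program in the condition.
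Finally, the lag differs from the mutual information $I(z:\Omega)$ by at most $\log|z|+O(1)$, this error is attained in both directions, and no computable function of the lag bounds $I(z:\Omega)$.
\end{abstract}

\section{Introduction}

Run all programs side by side and add up the weights of those that halt. The sum creeps towards Chaitin's halting probability $\Omega$~\cite{chaitin}, and the number of bits of precision reached so far tells the time. This clock is slow enough to time the longest computations, which makes it suitable for measuring logical depth and sophistication~\cite{bauwens,bedard}. Now hand a string $z$ to every program. A second sum creeps towards a second number, $\Omega^z$. If $z$ knows something about the halting problem, short programs can use it to run for longer, and the second clock falls behind the first.

B\'edard~\cite{bedard} introduced this pair of clocks and showed that their discrepancy is what separates conditional depth from conditional sophistication. He described it by a function $H_z(i)$, the \emph{halting materialization distribution}, which counts the bits of $\Omega$ gained from $z$ when $i$ bits of advice are supplied. He also argued that $H_z(i)$ tends to the mutual information $I(z:\Omega)$. That argument carries errors of order $\log i$, which grow without bound while $z$ stays fixed. It therefore leaves open what the clocks eventually show.

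A theorem of Barmpalias and Lewis-Pye~\cite{blp} on the convergence rates of random reals implies that the difference between the clocks has a limit, which I call $\lag(z)$. Their theorem treats one pair of reals at a time and does not say how the limit depends on $z$. \emph{This paper computes $\lag(z)$ within a constant that does not depend on $z$.} The one assumption is that the reference machine is universal by adjunction, that is, it simulates any other machine when a fixed prefix is put before the program.

The answer calls for a small correction to prefix complexity. By a theorem of G\'acs~\cite{gacs}, the difference $K(x,y)-K(y\given x)$ is not always $K(x)$ within a constant. I show that it nevertheless settles on a value $\SK(x)$ as soon as $y$ contains two suitable numbers~(\S\ref{secstable}). Let $\SK'$ be the same quantity computed with an oracle for the halting problem. I then prove a coding theorem for slow programs~(\S\ref{secslow}),
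\[
-\log\ \lim_{t\to\infty}\Pr\bigl[\,\text{the output is }x \bigm| \text{the program halts after time }t\,\bigr]=\SK'(x)\pm O(1)\,,
\]
and deduce from it the main formula~(\S\ref{seclag}),
\[
\lag(z)=\SK(z)-\SK'(z)\pm O(1)\,.
\]
Without the tildes, the right-hand side would be $I(z:\Omega)$. B\'edard's value is thereby confirmed within $\log|z|+O(1)$, and I show that this error occurs with either sign. There are also strings whose mutual information with $\Omega$ is far larger than anything the clocks show at any time.

Other work on slow programs mostly estimates how many there are~\cite{caludestay,bds}. The closest result on what they print is that of Bienvenu, Muchnik, Shen and Vereshchagin~\cite{bmsv}, by which $\limsup_n K(x\given n)$ equals the complexity $K'(x)$ with a halting oracle, within a constant. One half of their argument is reused in Proposition~\ref{propupper}. The use of approximate fixed points to reach constant precision comes from Levin's formula for plain complexity, $C(x)=K(x\given C(x))\pm O(1)$, and from the additivity theorem of Bauwens and Shen~\cite{bsadd}. I have not found $\SK$ itself in the literature.

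\section{Preliminaries}\label{secpre}

This section fixes the machines and collects the results that are taken from elsewhere. The standard facts can be found in Refs.~\cite{dh,suv}.

\subsubsection*{Notation}

Strings are finite and binary, $\epsilon$ is the empty string, and natural numbers are identified with strings. Tuples are encoded by a computable map $\langle\cdot\rangle$, whose brackets are dropped inside arguments. The first $i$ bits of a real $\alpha\in(0,1)$ are $\alpha_{[i]}$, Lebesgue measure is $\lambda$, and logarithms are binary. I write $f\lun g$ or $g\gun f$ for $f\leq g+O(1)$, and $f\eun g$ when both $f\lun g$ and $g\lun f$ hold. \emph{Hidden constants never depend on the strings involved, including those in the condition.}

\subsection{Algorithmic Complexity}

A \emph{machine} is a partial computable function $V(p,z)$ whose domain in $p$ is prefix-free for each $z$. Throughout, the reference machine $\U$ is \emph{universal by adjunction}: for every machine $V$ there is a string $\rho$ such that $\U(\rho p,z)=V(p,z)$ for all $p$ and $z$, each side being defined exactly when the other is. The complexity $K(x\given z)$ is the length of a shortest $p$ with $\U(p,z)=x$, and
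\[
Q(x\given z)\deq\sum_{p\,:\,\U(p,z)=x}2^{-|p|}\,,\qquad \Omega^z\deq\sum_x Q(x\given z)\,.
\]
An empty condition is omitted, so $\Omega=\Omega^\epsilon$.

Let $\Hal$ be the halting problem. Fix an optimal oracle machine that is prefix-free for every oracle, and let $K'$ be its complexity with oracle $\Hal$. The letter $A$ stands for either $\emptyset$ or $\Hal$, and $\KA$ for $K$ or $K'$ accordingly. Since $\Omega$ and $\Hal$ compute each other, I take the usual definition
\[
I(z:\Omega)\deq K(z)-K'(z)\,.
\]

Three facts are needed. First, a \emph{semimeasure} is a function $\nu(x\given z)\geq0$ with $\sum_x\nu(x\given z)\leq1$ for all $z$. By the \emph{coding theorem}, $\KA(x\given z)\lun-\log\nu(x\given z)$ whenever the semimeasure $\nu$ is lower semicomputable relative to $A$. Second, the \emph{chain rule}~\cite{gacs,chaitin} reads
\begin{equation}\label{eqchain}
\KA(x,y\given z)\eun \KA(x\given z)+\KA\bigl(y\given x,\KA(x\given z),z\bigr)\,.
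\end{equation}
In particular $\KA(x,\KA(x))\eun\KA(x)$. Third, the complexity of a string may be hard to find from the string.

\begin{theo}[G\'acs~\cite{gacs}; in this sharp form, Bauwens and Shen~\cite{bscc}]\label{thmgacs}
Every string $x$ of length $n\geq1$ has $\KA(\KA(x)\given x)\lun\log n$. For every $n\geq 1$, some string of length $n$ has $\KA(\KA(x)\given x)\eun\log n$.
\end{theo}

\noindent This is Theorem~2 of Ref.~\cite{bscc} with the remark that follows it. It is stated there without an oracle, and its proof relativizes unchanged.

\subsection{Halting Clocks}

Let $Q_t(x\given z)$ and $\Omega^z_t$ be the above sums restricted to the programs of length at most $t$ that halt within $t$ steps. The other halting programs are said to halt \emph{after time $t$}. At time $t$, the $\Omega^z$ clock reads
\[
\theta^z(t)\deq-\log(\Omega^z-\Omega^z_t)\,,
\]
and the $\Omega$ clock reads $\theta(t)\deq\theta^\epsilon(t)$. In Ref.~\cite{bedard}, a clock is read by counting the bits that have stabilized. The two readings agree within a logarithmic term, and the real-valued one is not disturbed by runs of zeros in the binary expansion.

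Given $z$ and $\Omega^z_{[i]}$, one can find a string of complexity greater than $i$ given $z$. Hence
\begin{equation}\label{eqrandom}
K(\Omega^z_{[i]}\given z)\gun i\,,
\end{equation}
and $\Omega^z$ is Martin-L\"of random. The following standard consequence is proved here because its uniformity in $z$ matters.

\begin{lem}\label{lemtest}
Let $T(\alpha,z)\geq0$ be lower semicomputable, with $\int_0^1T(\alpha,z)\,d\alpha\leq1$ for all $z$. Then $T(\Omega^z,z)$ is bounded by a constant independent of $z$.
\end{lem}

\begin{proof}
For $j\geq1$, the set $\{\alpha\in(0,1):T(\alpha,z)>4^j\}$ is effectively open and has measure at most $4^{-j}$. Enumerate it, up to dyadic rationals, as a union of disjoint dyadic intervals, and give weight $2^{j-|\sigma|}$ to each string $\sigma$ that names one of them. The weights, summed over all $j$, total at most $1$. So if $T(\Omega^z,z)>4^j$, some prefix $\sigma$ of $\Omega^z$ has $K(\sigma\given z)\lun|\sigma|-j$, and~\eqref{eqrandom} bounds $j$.
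\end{proof}

\subsubsection*{Halting Materialization}

The reach curve and the halting materialization distribution of Ref.~\cite[\S4.3]{bedard} are
\begin{align*}
\reach_z(i)&\deq\max\{s:\text{some }\sigma\text{ extending }\Omega_{[s]}\text{ has }0.\sigma<\Omega\text{ and }K(\sigma\given z)\leq i\}\,,\\
H_z(i)&\deq\reach_z(i)-i\,.
\end{align*}
It is shown there that $H_z$ describes the difference between the clocks, at resolution $O(\log i)$.

\begin{rem}
The limit must be taken on the clocks, because the cost of self-delimitation drives $H_z(i)$ itself to $-\infty$ for every $z$. Suppose instead that $H_z(i)\geq-c$ for infinitely many $i$. Then $\Omega$ lies in infinitely many of the open intervals of centre $0.\sigma$ and radius $2^{c+1-K(\sigma\given z)}$. These intervals are uniformly effectively open and have finite total length, so they form a Solovay test, contrary to the randomness of $\Omega$.
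\end{rem}

\subsubsection*{Comparing Rates of Convergence}

An \emph{approximation} of a lower semicomputable real is a computable nondecreasing sequence of rationals that converges to it.

\begin{theo}[{Barmpalias and Lewis-Pye~\cite[Theorem 1.7]{blp}}]\label{thmblp}
Let $\alpha$ be a lower semicomputable real with approximation $(\alpha_t)$. The limit
\[
\partial\alpha\deq\lim_{t\to\infty}\frac{\alpha-\alpha_t}{\Omega-\Omega_t}
\]
exists, is finite and does not depend on the approximation. It is positive if $\alpha$ is Martin-L\"of random.
\end{theo}

\noindent The theorem is stated in Ref.~\cite{blp} for random $\alpha$. The general case follows by applying it to $\alpha+\Omega$, which is random by a result of Demuth recalled there. The notation $\partial$ is Miller's~\cite{miller}. The map $\partial$ is nonnegative and additive, and it commutes with multiplication by positive rationals. In particular,
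\begin{equation}\label{eqmono}
\partial\alpha\leq\partial\beta\qquad\text{whenever $\alpha$ and $\beta-\alpha$ are lower semicomputable.}
\end{equation}
Theorem~\ref{thmblp} ensures that the two limits studied in this paper exist.

\begin{deff}
The \emph{final lag} of $z$ and the \emph{late complexity} of $x$ given $z$ are
\begin{align*}
\lag(z)&\deq\lim_{t\to\infty}\bigl(\theta(t)-\theta^z(t)\bigr)=\log\partial\Omega^z\,,\\
L(x\given z)&\deq-\log\lim_{t\to\infty}\frac{Q(x\given z)-Q_t(x\given z)}{\Omega^z-\Omega^z_t}=\lag(z)-\log\partial Q(x\given z)\,.
\end{align*}
\end{deff}

\noindent The last fraction is the probability that a random program prints $x$ from $z$, given that it halts after time $t$. Thus $L\geq0$ and $2^{-L}$ is a semimeasure. Note also that $\lag(\epsilon)=0$.

\section{Stable Complexity}\label{secstable}

The extra condition $\KA(x\given z)$ in the chain rule is harmless when that number can be read from $x$. This suggests attaching to $x$ a record of the relevant complexities. Attaching the record changes those complexities, but only logarithmically, so a consistent record exists.

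\subsection{Labels That Describe Themselves}

\begin{lem}\label{lemfix}
Let $r\leq3$. For all strings $u_1,v_1,\dots,u_r,v_r$, there is a tuple of numbers $y=\langle a_1,\dots,a_r\rangle$ such that $a_j\eun\KA(u_j,y\given v_j)$ for each $j$.
\end{lem}

\begin{proof}
Define $F\colon\N^r\to\N^r$ by $F(y)_j=\KA(u_j,y\given v_j)$. Each of two tuples $y,y'$ can be computed from the other and from their difference. Hence, in the maximum norm,
\[
\|F(y)-F(y')\|\leq c\log\bigl(2+\|y-y'\|\bigr)
\]
for a constant $c$. Choose $y$ minimizing the integer $e=\|F(y)-y\|$. Then
$e\leq\|F(F(y))-F(y)\|\leq c\log(2+e)$, so $e=O(1)$.
\end{proof}

\begin{deff}\label{defstable}
For each $x$ and $z$, use Lemma~\ref{lemfix} to choose numbers $a$ and $b$ with
\[
a\eun\KA(x,a,b\given z)\disand b\eun\KA(a,b\given x,z)\,.
\]
The \emph{stable complexity} of $x$ given $z$ is $\SKA(x\given z)\deq a-b$. It is written $\SK$ for $A=\emptyset$ and $\SK'$ for $A=\Hal$.
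\end{deff}

The next proposition shows that the choice of $a$ and $b$ affects only the additive constant, and it explains the name. For $c\geq1$, call $y$ a \emph{$c$-label for $x$ given $z$} if each of the two numbers $\KA(x,y\given z)$ and $\KA(y\given x,z)$ has complexity $\KA(\,\cdot\given x,y,z)\leq c$. The pair $\langle a,b\rangle$ of Definition~\ref{defstable} is an $O(1)$-label.

\begin{prop}\label{proplabel}
If $y$ is a $c$-label for $x$ given $z$, then for every string $v$,
\[
\KA(x,y,v\given z)-\KA(y,v\given x,z)=\SKA(x\given z)\pm O(c)\,.
\]
In particular, $\KA(x,y\given z)-\KA(y\given x,z)=\SKA(x\given z)\pm O(c)$.
\end{prop}

\begin{proof}
Write $\Delta(y)=\KA(x,y\given z)-\KA(y\given x,z)$. Apply~\eqref{eqchain} twice. Since $y$ is a $c$-label, the extra conditions can be dropped at a cost of $O(c)$:
\begin{align*}
\KA(x,y,v\given z)&=\KA(x,y\given z)+\KA(v\given x,y,z)\pm O(c)\,,\\
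\KA(y,v\given x,z)&=\KA(y\given x,z)+\KA(v\given x,y,z)\pm O(c)\,.
\end{align*}
Subtracting gives $\Delta(y,v)=\Delta(y)\pm O(c)$ for every $v$, and in particular for $v=y_0\deq\langle a,b\rangle$. The same computation for the $O(1)$-label $y_0$ gives
$\Delta(y,y_0)\eun\Delta(y_0,y)\eun\Delta(y_0)\eun a-b$.
\end{proof}

\subsection{A Chain Rule with Nothing Added}

\begin{prop}\label{propstable}
Stable complexity has the following properties.
\begin{enumerate}[(i)]
\item $0\lun\SKA(x\given z)\lun\KA(x\given z)$.
\item If $\KA\bigl(\KA(x\given z)\given x,z\bigr)\leq c$ with $c\geq1$, then $\SKA(x\given z)=\KA(x\given z)\pm O(c)$.
\item If $\KA(x\given x')$, $\KA(x'\given x)$, $\KA(z\given z')$ and $\KA(z'\given z)$ are all $O(1)$, then $\SKA(x\given z)\eun\SKA(x'\given z')$.
\item $\SKA(x,x'\given z)\eun\SKA(x\given z)+\SKA(x'\given x,z)$.
\end{enumerate}
\end{prop}

\begin{proof}
Item (i) follows from
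$\KA(y\given x,z)\lun\KA(x,y\given z)\lun\KA(x\given z)+\KA(y\given x,z)$.
In (ii), the empty string is an $O(c)$-label. In (iii), replacing $x,z$ by $x',z'$ changes each complexity by $O(1)$, so it preserves $O(1)$-labels and their values.

For (iv), Lemma~\ref{lemfix} gives $y=\langle a_1,a_2,a_3\rangle$ with
\[
a_1\eun\KA(x,x',y\given z)\,,\qquad a_2\eun\KA(x',y\given x,z)\,,\qquad a_3\eun\KA(y\given x,x',z)\,.
\]
Then $y$ is an $O(1)$-label for $\langle x,x'\rangle$ given $z$, the pair $\langle x',y\rangle$ is one for $x$ given $z$, and $y$ is one for $x'$ given $\langle x,z\rangle$. By Proposition~\ref{proplabel}, the three terms of (iv) are respectively $a_1-a_3$, $a_1-a_2$ and $a_2-a_3$, within a constant.
\end{proof}

What has been removed from $\KA(x)$ is essentially the complexity of its complexity. Put
\[
\Gamma^A(x)\deq\KA(x)-\SKA(x)\,,
\]
written $\Gamma$ or $\Gamma'$ according to the oracle.

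\begin{cor}\label{corgap}
Let $g=\KA(\KA(x)\given x)$. Then
\[
g-O(\log(g+2))\leq\Gamma^A(x)\lun g\,.
\]
If moreover $\KA(g\given x)=O(1)$, then $\Gamma^A(x)\eun g$.
\end{cor}

\begin{proof}
Let $m=\KA(x)$. Since $\KA(x,m)\eun m$, item (ii) gives $\SKA(x,m)\eun m$, and item (iv) then gives $\Gamma^A(x)\eun\SKA(m\given x)$. The upper bound is item (i). The other two claims are item (ii), with $c=O(\log(g+2))$ and $c=O(1)$ respectively.
\end{proof}

\section{What Slow Programs Print}\label{secslow}

I now show that $L\eun\SK'$. The plan is to prove that $L$ agrees with $K'$ on strings that display their own complexity, and then to remove the label with a provisional chain rule. Both steps rely on the fact that $Q$ remains maximal after $\partial$ is applied. This is where universality by adjunction is needed.

\begin{lem}\label{lemdom}
Let $\nu(x\given z)$ be a lower semicomputable semimeasure, and let $\gamma(z)\in[0,1]$ be lower semicomputable uniformly in $z$. Then
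\[
\partial\nu(x\given z)=O\bigl(\partial Q(x\given z)\bigr)\disand\partial\gamma(z)=O(\partial\Omega^z)\,,
\]
with constants that depend on $\nu$ and $\gamma$ but not on $x$ or $z$.
\end{lem}

\begin{proof}
Enumerate $\nu(x\given z)/2$ as a sum of powers of two. By the Kraft--Chaitin theorem, some machine prints $x$ from $z$ with probability exactly $\nu(x\given z)/2$. Let $\rho$ be its prefix on $\U$. The difference $Q(x\given z)-2^{-|\rho|-1}\nu(x\given z)$ is the weight of the programs for $x$ that do not begin with $\rho$. It is lower semicomputable, so~\eqref{eqmono} gives the first claim. For the second, put the whole mass $\gamma(z)$ on the empty string and use $\partial Q(\epsilon\given z)\leq\partial\Omega^z$.
\end{proof}

\subsection{Waiting as an Oracle}

A program that has waited long enough can answer any fixed list of halting questions, although it cannot know when it has done so.

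\begin{prop}\label{propupper}
For all $x$ and $z$, $L(x\given z)\lun K'(x\given z)$. In particular, $L$ is finite.
\end{prop}

\begin{proof}
Let $\Hal_s$ be the finite part of $\Hal$ enumerated in $s$ steps. Let $R_s(x\given z)$ be the weight of the programs of length at most $s$ that print $x$ from $z$ within $s$ steps, on the oracle machine with oracle $\Hal_s$. Each $R_s$ is a semimeasure. A halting computation asks finitely many questions, so $R_s(x\given z)\geq2^{-K'(x\given z)}$ for all large $s$. Consider the lower semicomputable semimeasure
\[
\nu(x\given z)=\sum_{s}(\Omega^z_{s+1}-\Omega^z_s)\,R_s(x\given z)\,.
\]
For large $t$, the terms with $s\geq t$ add up to at least $2^{-K'(x\given z)}(\Omega^z-\Omega^z_t)$. Hence $\partial\nu(x\given z)\geq2^{-K'(x\given z)}\partial\Omega^z$, and Lemma~\ref{lemdom} concludes.
\end{proof}

In the other direction, the Hardy--Littlewood covering argument limits the set of points near which the programs for $x$ can be dense.

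\begin{prop}\label{proplower}
For all $x$, $z$ and every integer $k>L(x\given z)$,
\[
K'(x\given z)\lun k+K(k\given x,z)\,.
\]
\end{prop}

\begin{proof}
Give each program $p$ that halts on $z$ an interval of length $2^{-|p|}$. Lay these intervals end to end from $0$, in the order in which the programs enter the sums $\Omega_t^z$. Let $E^z_x$ be the union of the intervals of the programs that print $x$. Then $\lambda(E^z_x)=Q(x\given z)$ and
\begin{equation}\label{eqdensity}
\lambda\bigl(E^z_x\cap(\Omega^z_t,\Omega^z)\bigr)=Q(x\given z)-Q_t(x\given z)\,.
\end{equation}

For $k\in\N$, let $G^z_{x,k}$ be the union of all open intervals $J$ with rational endpoints such that $\lambda(E^z_x\cap J)>2^{-k}\lambda(J)$. This set is effectively open, uniformly in $x,k,z$. Any finite family of intervals has a subfamily with the same union that covers no point more than twice. Therefore
\[
\lambda(G^z_{x,k})\leq2^{k+1}Q(x\given z)\,.
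\]
Define
\[
T_x(\alpha,z)=\sum_{k\,:\,\alpha\in G^z_{x,k}}2^{-k-1-K(k\given x,z)}\disand T=\sum_xT_x\,.
\]
The function $T$ is lower semicomputable, and its integral in $\alpha$ is at most
\[
\sum_xQ(x\given z)\sum_k2^{-K(k\given x,z)}\leq1\,.
\]
By Lemma~\ref{lemtest}, $\sum_xT_x(\Omega^z,z)=O(1)$. The oracle $\Hal$ computes $\Omega^z$ uniformly in $z$, so $T_x(\Omega^z,z)$ is lower semicomputable relative to $\Hal$. The coding theorem gives
\[
K'(x\given z)\lun-\log T_x(\Omega^z,z)\,.
\]

Now let $k>L(x\given z)$. By~\eqref{eqdensity}, the density of $E^z_x$ in $(\Omega^z_t,\Omega^z)$ exceeds $2^{-k}$ for some $t$. It still does when the right endpoint is moved to a rational slightly above $\Omega^z$. Hence $\Omega^z\in G^z_{x,k}$, and $T_x(\Omega^z,z)\geq2^{-k-1-K(k\given x,z)}$.
\end{proof}

\begin{cor}\label{coranchor}
If $K\bigl(K'(x\given z)\given x,z\bigr)=O(1)$, then $L(x\given z)\eun K'(x\given z)$.
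\end{cor}

\begin{proof}
Let $k=\lfloor L(x\given z)\rfloor+1$ and $d=K'(x\given z)-k$. Proposition~\ref{propupper} gives $d\gun0$. By hypothesis, $k$ can be computed from $x$, $z$, $d$ and $O(1)$ bits. So Proposition~\ref{proplower} gives $d\lun K(k\given x,z)\lun2\log(|d|+2)$, which forces $d\lun0$.
\end{proof}

\subsection{Print First, Wait Later}

One way to print $x$ late is to compute it from a shortest program and then run a second, slow program that has access to the first. Within a constant factor, this accounts for all the late programs for $x$.

\begin{prop}\label{propsplit}
For all $x$, $y$ and $z$, with $w=\langle x,K(x\given z),z\rangle$,
\begin{align}
\lag(w)-\lag(z)&\eun K(x\given z)-L(x\given z)\,,\label{eqlagstep}\\
L(x,y\given z)&\eun L(x\given z)+L(y\given w)\,.\label{eqprov}
\end{align}
\end{prop}

\begin{proof}
It suffices to show that
\begin{equation}\label{eqtheta}
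\begin{aligned}
\partial Q(x\given z)&=\Theta\bigl(2^{-K(x\given z)}\,\partial\Omega^w\bigr)\,,\\
\partial Q(x,y\given z)&=\Theta\bigl(2^{-K(x\given z)}\,\partial Q(y\given w)\bigr)\,.
\end{aligned}
\end{equation}
Indeed, the logarithm of the first line is~\eqref{eqlagstep}, and the logarithm of the quotient of the two lines is~\eqref{eqprov}.

For the lower bounds in~\eqref{eqtheta}, apply Lemma~\ref{lemdom} to the semimeasures
\begin{align*}
\nu_1(x\given z)&=\sum_{p\,:\,\U(p,z)=x}2^{-|p|}\,\Omega^{\langle x,|p|,z\rangle}\,,\\
\nu_2(x,y\given z)&=\sum_{p\,:\,\U(p,z)=x}2^{-|p|}\,Q(y\given x,|p|,z)\,.
\end{align*}
By~\eqref{eqmono}, each $\partial\nu_j$ is at least $\partial$ of the single term given by a shortest $p$.

For the upper bounds, the coding theorem provides an integer $c$ such that both $Q(x\given z)$ and $\sum_yQ(x,y\given z)$ are at most $2^{c-K(x\given z)}$. For arbitrary $k\in\N$, put
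\begin{align*}
\gamma(x,k,z)&=\min\{1,\,2^{k-c}Q(x\given z)\}\,,\\
\nu(y\given x,k,z)&=\sup\Bigl\{2^{k-c}Q_t(x,y\given z)\ :\ t\in\N,\ \textstyle\sum_{y'}2^{k-c}Q_t(x,y'\given z)\leq1\Bigr\}\,,
\end{align*}
where $\sup\emptyset=0$. Both functions meet the hypotheses of Lemma~\ref{lemdom}. When $k=K(x\given z)$, neither truncation takes effect, so $\gamma(w)=2^{k-c}Q(x\given z)$ and $\nu(y\given w)=2^{k-c}Q(x,y\given z)$. The lemma gives the two upper bounds.
\end{proof}

\subsection{The Late Coding Theorem}

\begin{theo}\label{thmcoding}
For $\U$ universal by adjunction and all strings $x$ and $z$,
\[
L(x\given z)\eun\SK'(x\given z)\,.
\]
\end{theo}

\begin{proof}
Let $y=\langle a,b\rangle$ be the label of Definition~\ref{defstable} for $A=\Hal$, and let $w=\langle x,K(x\given z),z\rangle$. Since $\Hal$ computes $K(x\given z)$ from $x$ and $z$,
\[
K'(x,y\given z)\eun a\disand K'(y\given w)\eun K'(y\given x,z)\eun b\,.
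\]
Both complexities can be read from $y$ with $O(1)$ bits of advice and no oracle. By Corollary~\ref{coranchor}, $L(x,y\given z)\eun a$ and $L(y\given w)\eun b$. Equation~\eqref{eqprov} now gives $L(x\given z)\eun a-b$.
\end{proof}

By Proposition~\ref{propstable}, the number $K(x\given z)$ can therefore be erased from the condition in~\eqref{eqprov}.

\begin{cor}\label{corchain}
For all $x$, $y$ and $z$,
\[
L(x,y\given z)\eun L(x\given z)+L(y\given x,z)\disand L(x)-L(x\given y)\eun L(y)-L(y\given x)\,.
\]
\end{cor}

\noindent So the chain rule and the symmetry of information hold for slow programs in Shannon's original form, with constant error. There is a price: this symmetric information can be negative, as Corollary~\ref{corneg} will show.

\section{The Final Lag}\label{seclag}

\subsection{The Formula}

A preliminary observation is that the lag cannot be increased cheaply.

\begin{lem}\label{lemlip}
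For all $u$ and $v$, $\lag(u)\lun\lag(v)+K(u\given v)$. In particular, $\lag(v)\gun0$.
\end{lem}

\begin{proof}
Let $\gamma(v)=\sum_p2^{-|p|}\Omega^{\U(p,v)}$, summed over the programs that halt on $v$. Then $2^{-K(u\given v)}\partial\Omega^u\leq\partial\gamma(v)=O(\partial\Omega^v)$, by~\eqref{eqmono} and Lemma~\ref{lemdom}. For the last claim, take $u=\epsilon$.
\end{proof}

\begin{theo}\label{thmlag}
For $\U$ universal by adjunction and all strings $x$ and $z$,
\[
\lag(x,z)-\lag(z)\eun\SK(x\given z)-\SK'(x\given z)\,.
\]
In particular,
\[
\lag(z)\eun\SK(z)-\SK'(z)\,.
\]
\end{theo}

\begin{proof}
Let $y=\langle a,b\rangle$ be the label of Definition~\ref{defstable} for $x$ given $z$, this time with $A=\emptyset$. Apply~\eqref{eqlagstep} once to $\langle x,y\rangle$ given $z$, and once to $y$ given $\langle x,z\rangle$. The two strings that play the role of $w$ consist of $x$, $y$, $z$ and one of the numbers $K(x,y\given z)\eun a$ and $K(y\given x,z)\eun b$. Each of these strings can be converted to and from $\langle x,y,z\rangle$ with $O(1)$ bits, so by Lemma~\ref{lemlip} its lag is $\lag(x,y,z)\pm O(1)$. Thus
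\begin{align*}
\lag(x,y,z)-\lag(z)&\eun a-L(x,y\given z)\,,\\
\lag(x,y,z)-\lag(x,z)&\eun b-L(y\given x,z)\,.
\end{align*}
Subtracting and using Corollary~\ref{corchain},
\[
\lag(x,z)-\lag(z)\eun(a-b)-L(x\given z)\eun\SK(x\given z)-\SK'(x\given z)\,.
\]
The second formula is the case of an empty condition.
\end{proof}

The final lag also bounds the whole history of the clocks, with an error that does not involve the time or the length of $z$.

\begin{prop}\label{propsup}
Let $S(z)=\sup_t\bigl(\theta(t)-\theta^z(t)\bigr)$. For all $z$, and all $i$ at which $H_z$ is defined,
\[
H_z(i)\lun S(z)\lun\lag(z)+2\log\bigl(|\lag(z)|+2\bigr)\,.
\]
\end{prop}

\begin{proof}
Let $\sigma$ witness $\reach_z(i)=s$. A program of length $i+O(1)$ computes $\sigma$ from $z$, finds the first $t$ with $\Omega_t>0.\sigma$, and prints the first string $x$ with $Q_t(x\given z)=0$. This program halts after time $t$, so $\theta^z(t)\lun i$, whereas $\theta(t)\geq s$. This proves the first inequality.

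For the second, define for each $k\in\N$ a nondecreasing sequence by $\gamma_{k,0}=0$ and
\[
\gamma_{k,s+1}=\min\bigl\{\gamma_{k,s}+2^k(\Omega_{s+1}-\Omega_s),\ \Omega^z_{s+1}\bigr\}\,.
\]
Let $\gamma_k(z)\leq1$ be its limit. Suppose that $k<S(z)$, so that $2^k(\Omega-\Omega_t)<\Omega^z-\Omega^z_t$ for some $t$. Then
\[
\gamma_k(z)\leq\Omega^z_t+2^k(\Omega-\Omega_t)<\Omega^z\,.
\]
Hence the minimum is given by its first term for all large $s$, and $\partial\gamma_k(z)=2^k$. Lemma~\ref{lemdom}, applied to $\sum_k\gamma_k(z)/(k+2)^2$, gives
\[
k-2\log(k+2)\lun\lag(z)\,.
\]
This holds for every natural number $k<S(z)$. Together with $\lag(z)\gun0$, it implies the claim.
\end{proof}

\subsection{Lag against Mutual Information}

Theorem~\ref{thmlag} can be rewritten as
\begin{equation}\label{eqdev}
\lag(z)\eun I(z:\Omega)+\Gamma'(z)-\Gamma(z)\,.
\end{equation}
The lag thus differs from the mutual information by two complexities of complexity. They enter with opposite signs, and either one can be maximal while the other vanishes.

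\begin{theo}\label{thmsharp}
For every nonempty string $z$,
\[
\bigl|\lag(z)-I(z:\Omega)\bigr|\lun\log|z|\,.
\]
There are infinitely many $z$ with $\lag(z)\eun I(z:\Omega)+\log|z|$, and infinitely many with $\lag(z)\eun I(z:\Omega)-\log|z|$.
\end{theo}

\begin{proof}
By Proposition~\ref{propstable}(i), Corollary~\ref{corgap} and Theorem~\ref{thmgacs}, $0\lun\Gamma^A(z)\lun\log|z|$. With~\eqref{eqdev}, this gives the bound. Corollary~\ref{corgap} also shows that $\Gamma^A(z)\eun\log|z|$ whenever $\KA(\KA(z)\given z)\eun\log|z|$, because that value can be read from $z$.

For the positive sign, take $x$ of length $n$ with $K'(K'(x)\given x)\eun\log n$, and let $z=1^{K(x)}0x$. Then $\log|z|\eun\log n$. Since $K(z)\eun K(x)$ can be read from $z$, we have $\Gamma(z)\eun0$. With the oracle $\Hal$, the strings $x$ and $z$ compute each other. So $K'(K'(z)\given z)\eun\log n$ and $\Gamma'(z)\eun\log|z|$.

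For the negative sign, let $z$ be the first string of length $n$ that maximizes $K(K(z)\given z)$. Then $\Gamma(z)\eun\log n$. With the oracle $\Hal$, the string $z$ and the number $n$ compute each other, so $\Gamma'(z)\eun\Gamma'(n)$ by Proposition~\ref{propstable}(iii). This is bounded for the infinitely many $n$ of the form $\langle u,K'(u)\rangle$.
\end{proof}

The two signs are not alike. Given $z$ and $\Hal$, the number $K'(z)$ can be computed from $I(z:\Omega)$. So Corollary~\ref{corgap} and~\eqref{eqdev} give
\[
\lag(z)\lun I(z:\Omega)+2\log\bigl(|I(z:\Omega)|+2\bigr)\,,
\]
and a large lag always reflects a large mutual information. I now show that no computable bound holds in the other direction.

\subsection{Halting Information That Does Not Materialize}

The strings to be built consist of a prefix that is costly to find, followed by random bits. What they hide is the place where the prefix ends. The waiting strategy is in the spirit of the game proof of Theorem~\ref{thmgacs}.

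\begin{lem}\label{lemhidden}
For every $n\geq4$, there are a number $j\leq n$ and strings $x$ and $z$ of length $n$ such that
\[
\SKA(z)\lun j+K(n)\disand\SKA(z\given x)\eun\KA(z\given x)\eun j+\log n\,.
\]
For $A=\emptyset$, one can also ensure that $K'(j\given n)=O(1)$ and $K'(z\given n)\eun j$.
\end{lem}

\begin{proof}
Let $m_s(i\given u)$ be $A$-computable nonnegative rationals, nondecreasing in $s$, that converge to $2^{-\KA(i\given u)}$. For a string $\pi$, let $\mathbb E_\pi$ denote the average over its $n$-bit extensions $u$.

Start with $\pi_0=\epsilon$. Once $\pi_i$, of length $i$, is defined, wait for a later stage $s$ at which
\[
\mathbb E_{\pi_i}\,m_s(i\given u)>4/n\,.
\]
If such a stage comes, let $\pi_{i+1}$ be the one-bit extension of $\pi_i$ on which the average of $\sum_{l\leq i}m_s(l\given u)$ is larger, with ties going to $0$. By induction, at the stage $s$ at which $\pi_i$ is defined,
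\[
\mathbb E_{\pi_i}\sum_{l<i}m_s(l\given u)\geq4i/n\,.
\]
The sum never exceeds $1$, so the process waits forever at some $i\leq n/4$. Fix this $i$, and put $\pi=\pi_i$ and $j=n-i$.

Since the wait does not end, $\mathbb E_\pi\,2^{-\KA(i\given u)}\leq4/n$. Call an $n$-bit extension $u$ of $\pi$ \emph{good} if $\KA(i\given u)\geq\log n-5$. By Markov's inequality, at most $2^{j-3}$ extensions are not good. Every $u$ reveals $n$, so a good $u$ has $\KA(i\given u)\eun\log n$, and then $\SKA(i\given u)\eun\log n$ by Proposition~\ref{propstable}(ii). The string $\pi$ is $A$-computable from $n$ and $i$, so $\KA(u,i)\lun K(n)+\log n+j$. By Proposition~\ref{propstable}(i) and (iv), every good $u$ therefore satisfies
\[
\SKA(u)\eun\SKA(u,i)-\SKA(i\given u)\lun j+K(n)\,.
\]

Choose a good $x$ extending $\pi0$. Then choose a good $z$ extending $\pi1$ with $K'(z\given x,i)\geq j-3$. This is possible because the two requirements exclude at most $2^{j-2}$ of the $2^{j-1}$ candidates. Since $x$ and $i$ give $\pi$ and $n$, we have $\KA(z\given x,i)\eun j$. The number $i$ is the length of the longest common prefix of $x$ and $z$, so~\eqref{eqchain} yields
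\[
\KA(z\given x)\eun\KA(i,z\given x)\eun\KA(i\given x)+\KA\bigl(z\given i,\KA(i\given x),x\bigr)\eun\log n+j\,.
\]
In the last step, the condition $\KA(i\given x)\eun\log n$ was dropped because it can be read from $x$. The value $\log n+j$ can be read from $x$ and $z$, so $\SKA(z\given x)\eun\KA(z\given x)$ by Proposition~\ref{propstable}(ii).

Finally, let $A=\emptyset$. The oracle $\Hal$ decides which waits end, so it computes $\pi$ and $j$ from $n$. Hence $K'(j\given n)=O(1)$ and $j\lun K'(z\given x,i)\lun K'(z\given n)\lun j$.
\end{proof}

\begin{theo}\label{thmlatent}
For every $n\geq4$, there is a string $z$ of length $n$ with
\[
I(z:\Omega)\gun\log n-K(n)\disand\lag(z)\lun K(n)\,.
\]
For this string, $\theta(t)-\theta^z(t)$ and $H_z(i)$ are at most $O(K(n))$ for all $t$ and $i$. Consequently, there is no computable $f\colon\N\to\N$ such that $\lag(z)\leq k$ always implies $I(z:\Omega)\leq f(k)$.
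\end{theo}

\begin{proof}
Take $j$, $x$ and $z$ from Lemma~\ref{lemhidden} with $A=\emptyset$. The first inequality follows from
\[
K(z)\gun K(z\given x)\eun j+\log n\disand K'(z)\lun K(n)+K'(z\given n)\eun K(n)+j\,.
\]
Since $K'(z\given n)\eun j$ and $K'(j\given n)=O(1)$, Proposition~\ref{propstable} gives
\[
\SK'(z)\eun\SK'(n,z)\eun\SK'(n)+\SK'(z\given n)\gun j\,.
\]
With $\SK(z)\lun j+K(n)$, Theorem~\ref{thmlag} gives $\lag(z)\lun K(n)$. The bounds for all $t$ and $i$ follow from Proposition~\ref{propsup}.

Given a computable $f$, let $n=2^{f(k)+k}$, so that $K(n)=O(\log k)$. For large $k$, the corresponding string has $\lag(z)\leq k$ and $I(z:\Omega)>f(k)$.
\end{proof}

With $A=\Hal$, the same lemma and Theorem~\ref{thmcoding} show that a condition can increase late complexity.

\begin{cor}\label{corneg}
For every $n\geq4$, there are strings $x$ and $z$ of length $n$ with
$L(z\given x)\gun L(z)+\log n-K(n)$.
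\end{cor}

\section{Conclusions}

The two clocks end up a fixed distance apart, and that distance is the amount by which the halting oracle lowers the stable complexity of $z$. Stable complexity was defined in \S\ref{secstable} without any mention of running time. It appears in \S\ref{secslow} and \S\ref{seclag} because both limits can be computed exactly on labelled strings, and an additive law then removes the label.

This also explains Theorem~\ref{thmlatent}. By~\eqref{eqlagstep} and Proposition~\ref{propupper}, the pair $\langle z,K(z)\rangle$ always has a lag of at least $I(z:\Omega)-O(1)$. The usual mutual information thus credits $z$ with halting knowledge that may be held by the number $K(z)$, which a program given only $z$ does not have. I close with three directions.

\nit{Depth from Expectation.}
B\'edard proposed to measure the depth of $x$ by the expected time of its programs on the $\Omega$ clock. Theorem~\ref{thmcoding} gives the far tail of the underlying distribution. The probability of halting after time $t$, given the output $x$, is asymptotic to $c_x2^{-\theta(t)}$, where $c_x=\partial Q(x)/Q(x)$ satisfies $\log c_x\eun K(x)-\SK'(x)$. I do not know a comparable formula at finite times.

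\nit{When Do the Clocks Settle?}
No time computable from $z$ and $\Hal$ guarantees that $\theta(t)-\theta^z(t)$ is within $1$ of its limit. Otherwise, by~\eqref{eqlagstep}, $\Hal$ would compute $L(x)$ within a constant. As $2^{-L}$ is a semimeasure, the coding theorem would give $K'\lun L$, whereas $\Gamma'$ is unbounded. The actual settling time remains to be determined.

\nit{Infinite Auxiliary Information.}
Both clocks still make sense when $z$ is replaced by an infinite sequence, but $\SK(z)$ does not. What takes the place of Theorem~\ref{thmlag} for the sequences whose lag is finite?

\end{document}
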